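# Compressing the Leader Without Loss: Online Eigenvectors Below the Regret of MMWU

Claude

*Autonomous unpublished manuscript*

## Abstract

For the online eigenvector problem in dimension $d$, matrix multiplicative weight update (MMWU) has regret $\sqrt{(T/2)\ln d}$ but needs an eigendecomposition in every round. The guarantees of its fast compressed versions are worse by a polylogarithmic factor (Allen-Zhu and Li) or a constant factor (Carmon, Duchi, Sidford and Tian).

We give a strategy compressed to dimension 1 whose expected regret against adaptive adversaries is at most
$$\sqrt{\tfrac T2\big(\ln d-\tfrac12\ln\ln d+O(1)\big)}.$$
For large $d$ and $T\ge\ln^3 d$, this expression is the minimax regret, and MMWU does not attain it with any fixed learning rate. A round costs $\widetilde O(T^{1/4})$ matrix-vector products, as in the earlier compressed methods. The proof shows that, for a large class of potentials, compression causes no per-round loss at all.

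## 1 Introduction

Online learning of the top eigenvector is the basic matrix analogue of prediction with expert advice. We ask how small its regret can be made, and whether a fast algorithm can reach that value.

**Online Eigenvector Problem.** In round $k=1,\dots,T$, a player chooses a unit vector $w_k\in\mathbb R^d$, where $d\ge2$. An adversary then reveals a symmetric matrix $0\preceq A_k\preceq I$. The adversary is *adaptive*: $A_k$ may depend on everything before round $k$, but not on the player's coins in round $k$. With $\Sigma_k=A_1+\dots+A_k$, the regret is
$$R=\lambda_{\max}(\Sigma_T)-\sum_{k=1}^T w_k^\top A_kw_k .$$

### 1.1 Known Results

**MMWU.** This strategy samples $w_k$ from the density matrix proportional to $e^{\eta\Sigma_{k-1}}$ [21]. Its expected regret is at most $\sqrt{(T/2)\ln d}$, and the leading constant is asymptotically optimal [7]. Each round requires an eigendecomposition.

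**FTCL.** The follow-the-compressed-leader strategy of Allen-Zhu and Li [2] applies $(cI-\eta\Sigma_{k-1})^{-q/2}$ to three Gaussian vectors. Their main theorem gives regret $O(\sqrt T\log^3(dT))$, using $\widetilde O(T^{1/4})$ products with $\Sigma_{k-1}$ per round.

**Rank-1 sketch.** Carmon et al. [6] apply $e^{\eta\Sigma_{k-1}/2}$ to one Gaussian vector, at a similar cost. In our normalization their bound is $\sqrt{(3T/2)\ln(4d)}$. It is the best guarantee we know for a fast method against adaptive adversaries.

**Randomized Oja.** Buzaglo et al. [5] use one product with $A_k$ per round and obtain regret $O(\sqrt{T\log d\log T})$, against oblivious adversaries only.

| Method | Expected regret | Cost per round |
|---|---|---|
| MMWU | $\sqrt{\frac T2\ln d}$ | eigendecomposition |
| FTCL [2] | $O(\sqrt T\log^3(dT))$ | $\widetilde O(T^{1/4})$ products |
| rank-1 sketch [6] | $\sqrt{\frac{3T}2\ln(4d)}$ | $\widetilde O(T^{1/4})$ products |
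| **this paper** | $\sqrt{\frac T2(\ln d-\frac12\ln\ln d+O(1))}$ | $\widetilde O(T^{1/4})$ products |
| lower bound | $\sqrt{\frac T2(\ln d-\frac12\ln\ln d-O(1))}$ | any |

Table 1: Adaptive adversaries, large $d$, and $T\ge\ln^3d$. The notation $\widetilde O$ hides polylogarithmic factors in $d$ and $T$.

### 1.2 Our Main Results

Let $z(\alpha)$ be the upper $\alpha$-quantile of the standard Gaussian. Our strategy $\mathtt{FTCL}^\star$ uses any number $m\ge1$ of Gaussian vectors per round. For all $T$ and $d$, it satisfies (Theorem 1)
$$\mathbb E[R]\le\frac{\sqrt T}2\,z\Big(\frac1{C_md}\Big),\qquad C_1<50,\quad C_3<9.36,\quad \lim_{m\to\infty}C_m<5.7 .$$

- Every strategy has worst-case expected regret at least $\frac{\sqrt T}2z(1/d)-O(\log d)$. For $T\ge\ln^3 d$, the minimax regret is thus determined up to an *additive* $O(\sqrt{T/\log d})$.
- In the same range and for large $d$, MMWU is worse by $\Omega(\sqrt{T/\log d}\cdot\log\log d)$.
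- The strategy can be implemented with the same number of matrix-vector products as FTCL, up to polylogarithmic factors (Theorem 3).

### 1.3 Our Side Result: Mixed Comparators

For a density matrix $X$, let $S(X)=\ln d+\mathrm{Tr}(X\ln X)$. Gong et al. [10] obtain regret against every $X$ with $S(X)$ in place of $\log d$. They ask whether sketching can remove the eigendecomposition from such an algorithm. We obtain regret $\sqrt{T\,S(X)/2}+2\sqrt T$ for all $X$ simultaneously, using one rank-1 sketch (Theorem 4).

### 1.4 Our Results in a More Refined Language

The $\lambda$-refined bounds of [2] depend on $\lambda_{\max}(\Sigma_T)$ instead of $T$. Suppose the player knows that $\lambda_{\max}(\Sigma_T)\le L$. For $L\ge12\ln(4d)$, the bounds of FTCL, the rank-1 sketch and MMWU become $O(\sqrt L\log^3(dT))$, $\sqrt{12L\ln(4d)}$ and $\sqrt{2L\ln d}$.

Theorem 2 gives at most $\sqrt{L(2\ln d-\ln\ln d+O(1))}+1$. Its exact form is a gamma quantile, and it is optimal for *every* integer $L$ and every $d$, up to a constant factor in $d$ and an additive 1. In particular, with unrestricted horizon, the regret is at most one more than the minimax regret for $\lceil C_md\rceil$ ordinary experts. This is a quantitative answer, for this game, to Warmuth's question of when matrices are no harder than vectors [20].

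### 1.5 Other Related Works

Several ingredients come from earlier work.

- The normalized sketch and its sign symmetry are from [2]. Averaging the sketched potential into a spectral function is from [6].
- Potentials defined by a random continuation of the game are standard in drifting games [19] and random playout [1].
- Replacing exponentials by truncated powers to sharpen Chernoff bounds goes back to Eaton [9]. We use a theorem of Pinelis [18], and Lemma 7.1 adapts the tail computation from that literature. For diagonal matrices and without compression, minimax duality and [18] already give a non-constructive bound like Theorem 1.
- Our trace inequality extends the one-sided Jensen inequality of [10]. The divided-difference estimate in its proof is familiar from matrix concentration [15].

### 1.6 Roadmap

Section 2 fixes notation, Section 3 states the lower bounds, and Section 4 explains the ideas. Sections 5 and 6 contain the trace inequality and the compression lemma. Section 7 gives the main regret bounds, Section 8 the running time, and Section 9 the side result. Proofs are in the appendix.

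## 2 Notations and Preliminaries

We write $A\bullet B=\mathrm{Tr}(AB)$, $y_+=\max\{y,0\}$ and $\Delta f(y)=f(y+1)-f(y)$. Let $g_k$ be the expectation of $w_k^\top A_kw_k$ over the player's coins in round $k$ alone, and put
$$\bar R=\lambda_{\max}(\Sigma_T)-\sum_{k=1}^T g_k .$$
Then $\mathbb E[R]=\mathbb E[\bar R]$.

Throughout, $Z$ is a standard Gaussian and $\Gamma_n$ is a gamma variable of shape $n\ge0$ and scale 1, with $\Gamma_0=0$. We denote by $\gamma_n(\alpha)$ the upper $\alpha$-quantile of $n-\Gamma_n$. For $x\sim\chi^2_m/m$, define
$$\kappa_m=\big(\mathbb E\,x^{-1/4}\big)^4=\frac m2\left(\frac{\Gamma(m/2-1/4)}{\Gamma(m/2)}\right)^4,\qquad C_m=5!\,(e/5)^5\,\kappa_m .$$
Jensen's inequality gives $1\le\kappa_m\le\kappa_1<8.76$.

**Log-concave tails.** Let $\xi$ have a log-concave density $\mathsf p$ and upper $\alpha$-quantile $q=q(\alpha)$. Put $\rho=\mathsf p(q)/\alpha$. The logarithm of the tail of $\xi$ is concave, so it lies below its tangent at $q$:
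$$\Pr[\xi>q+s]\le\alpha e^{-\rho s}\quad\text{for all }s\in\mathbb R.\tag{2.1}$$

We use this for centered Gaussians and for $n-\Gamma_n$ with $n\ge1$. If $v$ denotes the variance, both satisfy $\Pr[\xi>0]\ge\frac12$ and $\mathbb Ee^{s\xi}\le e^{s^2v/2}$ for $s\ge0$. Hence $0<q\le\sqrt{2v\ln(1/\alpha)}$ for $\alpha\le\frac13$. Taking $s=-q$ and $s=(\ln C)/\rho$ in (2.1) gives
$$\rho=\Omega\big(\sqrt{\ln(1/\alpha)/v}\big),\qquad q(\alpha/C)\le q(\alpha)+(\ln C)/\rho\quad(C\ge1).\tag{2.2}$$

**Fact 2.1** (Pinelis [18], one-step case). *If $B_\theta$ is Bernoulli with mean $\theta\in[0,1]$, then $\mathbb E(y+B_\theta-\theta)_+^5\le\mathbb E(y+Z/2)_+^5$ for every $y\in\mathbb R$.*

## 3 Detailed Comparison to Prior Work

The next two propositions, proved in Appendix G, show what Theorems 1 and 2 are measured against.

**Proposition 3.1.** *For every strategy, there are oblivious adversaries using diagonal matrices such that:*

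*(a) $\mathbb E[R]\ge\frac{\sqrt T}2z(1/d)-\frac12\ln d-2$;*

*(b) $\lambda_{\max}(\Sigma_T)=L$ and $\mathbb E[R]\ge\gamma_L(1/d)$, for any given integer $L\ge1$ with $T\ge dL$.*

**Proposition 3.2.** *Let $d\ge8$ and $T\ge8\ln d$. For every learning rate $\eta>0$, some fixed sequence forces MMWU to have $\mathbb E[R]\ge\sqrt{\frac T2\ln(d/3)}-\ln d$.*

The expansion $z(1/n)^2=2\ln n-\ln\ln n+O(1)$ turns Theorem 1 and Proposition 3.1(a) into the last two rows of Table 1. Proposition 3.2 then shows that MMWU itself misses the second-order term, so the gap is not an artifact of its analysis. In the refined language, (2.2) shows that Theorem 2 is within $O(\sqrt{L/\log d}+1)$ of optimal.

The improvement starts at moderate dimensions. Since $\Pr[Z>\sqrt{2\ln d}]<1/(d\sqrt{4\pi\ln d})$, Theorem 1 with $m=3$ is below $\sqrt{(T/2)\ln d}$ for all $d\ge1100$ and all $T$. For small $d$ the MMWU bound can be smaller.

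## 4 High-Level Discussion of Our Techniques

**Step 1: Change the potential.** The exponential potential yields a Chernoff bound, which overestimates the relevant Gaussian tail by a factor $\Theta(\sqrt{\log d})$. This factor accounts for the $\frac12\ln\ln d$. A smoothed version of $y_+^5$ loses only a constant factor. We therefore need to compress a potential to which Golden–Thompson does not apply.

**Step 2: Attach the randomness to sorted eigenvalues.** In any fixed basis, the diagonal entries $x_i$ of the sketch are i.i.d. We may thus use the same $x_i$ for the $i$-th largest eigenvalue before and after an update.

**Step 3: Use the dependence of the normalization on the sketch.** The normalizing constant $b(x)$ depends on $x$, which is the central difficulty in [2]. For gamma variables, multiplying by $x_i$ inside an expectation is the same as adding an independent exponential variable to $x_i$. This removes the weights and gives the $i$-th eigenvalue its own constant $b_i$. These constants are *sorted*.

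**Step 4: Apply a trace inequality for sorted functions.** We prove an inequality with one function per eigenvalue and no error term. Compression then costs something only once, when the final potential is compared with $\lambda_{\max}$. That comparison involves $\mathbb E\,x^{-1/4}$, which is finite already for $m=1$.

## 5 An Ordered Trace Inequality

For an interval $J$, let $\mathcal K(J)$ be the set of $f\in C^2(J)$ such that $f'\ge0$, $f''\ge0$, and $f''$ is convex.

**Lemma 5.1.** *Let $Y=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$, and let $J\supseteq[\lambda_d,\lambda_1+1]$. Let $0\preceq A\preceq I$, and let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $Y+A$. If $f_1,\ f_2-f_1,\ \dots,\ f_d-f_{d-1}$ all lie in $\mathcal K(J)$, then*
$$\sum_{i=1}^d\big(f_i(\mu_i)-f_i(\lambda_i)\big)\le\sum_{i=1}^dA_{ii}\,\Delta f_i(\lambda_i).$$

When all $f_i$ equal one function $f$, this is the inequality that Gong et al. [10] prove for $f''$ a Laplace transform of a nonnegative function. Truncated powers are not of that form, so Appendix A proves the lemma from scratch.

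## 6 Lossless Compression

**Definition 6.1.** A *chain* on $J$ is a family of functions $F=(F_b)_{b\in\mathbb R}$, pointwise continuous in $b$, such that:

1. $F_b\in\mathcal K(J)$, and $F_{b'}-F_b\in\mathcal K(J)$ whenever $b<b'$.
2. If $y,y+1\in J$, the *weight* $h_b(y)=\Delta F_b(y)$ is strictly increasing in $b$ wherever it is positive. It tends to $0$ as $b\to-\infty$ and to $\infty$ as $b\to\infty$.

**Algorithm 1:** $\mathtt{FTCL}^\star$, with sketch size $m$ and chains $F^1,\dots,F^T$. In round $k$, let $Y=\Sigma_{k-1}$ and $h_b=\Delta F^k_b$.

1. Draw fresh independent $u_1,\dots,u_m\sim\mathcal N(0,I)$, and set $U=\frac1m\sum_ju_ju_j^\top$.
2. Let $b=b(U)$ be the unique number with $U\bullet h_b(Y)=1$.
3. Set $v_j=h_b(Y)^{1/2}u_j$. Play $v_j/\|v_j\|$ with probability $\|v_j\|^2/m$.

The potential of a chain $F$ is
$$\Psi_F(Y)=\mathbb E_U\,\psi_F(Y,U),\qquad\text{where}\quad\psi_F(Y,U)=\inf_{b\in\mathbb R}\{U\bullet F_b(Y)-b\}.$$

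**Lemma 6.2** (compression). *Let $F,G$ be chains on $J\supseteq[\lambda_{\min}(Y),\lambda_{\max}(Y)+1]$ for which $\psi_F$ and $\psi_G$ are integrable. Let $w$ be produced by one round of Algorithm 1 from $Y$ and $F$. Suppose that almost surely*
$$U\bullet F_{b(U)}(Y)-b(U)\le\psi_G(Y,U).\tag{6.1}$$
*Then for every $m\ge1$ and every fixed $0\preceq A\preceq I$,*
$$\mathbb E[w^\top Aw]\ge\Psi_F(Y+A)-\Psi_G(Y).$$

Condition (6.1) does not involve $A$, so checking it is a scalar problem. If it holds in every round with $(F,G)=(F^k,F^{k-1})$, then telescoping gives, against any adaptive adversary,
$$\sum_{k=1}^Tg_k\ge\Psi_{F^T}(\Sigma_T)-\Psi_{F^0}(0).\tag{6.2}$$

## 7 Adversarial Online Eigenvector with Sharp Regret

Both main theorems use the same tuning. Given $\xi$ with a log-concave density, take $\alpha=1/(C_md)$, take $q$ and $\rho$ as in (2.1), and set
$$r=\frac5\rho,\qquad a=\frac{\kappa_m}{5r^4},\qquad\phi(y)=a\,y_+^5.\tag{7.1}$$

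**Lemma 7.1.** *Let $F$ be a chain with $F_b(y)\ge\phi(y+b)$. Then $\psi_F$ is integrable and $\Psi_F(Y)\ge\lambda_{\max}(Y)-\frac45r$. If also $F_b(0)=\mathbb E\phi(b+\xi)$, then $\Psi_F(0)\le q-\frac45r$.*

### 7.1 The General Language

Tune with $\xi=\frac{\sqrt T}2Z$, and define
$$F^k_b(y)=f_k(y+b),\qquad f_k(y)=\mathbb E\,\phi\big(y+\tfrac12\sqrt{T-k}\,Z\big).\tag{7.2}$$

**Theorem 1.** *For all $T,m\ge1$ and every adaptive adversary, $\mathtt{FTCL}^\star$ with the chains (7.2) satisfies, almost surely,*
$$\bar R\le\frac{\sqrt T}2\,z\Big(\frac1{C_md}\Big).$$
*For each $p\in(0,1)$, with probability at least $1-p$, the regret $R$ exceeds this bound by at most $\sqrt{\frac T2\ln\frac1p}$.*

### 7.2 The $\lambda$-Refined Language

For $L\ge1$, tune with $\xi=L+1-\Gamma_{L+1}$. In every round use the same chain on $J=(-\infty,L+1]$:
$$F_b(y)=\mathbb E\,\phi\big(b+L+1-\Gamma_{L+1-y}\big).\tag{7.3}$$

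**Theorem 2.** *For all $T,m\ge1$ and every adaptive adversary that keeps $\lambda_{\max}(\Sigma_T)\le L$, $\mathtt{FTCL}^\star$ with the chain (7.3) satisfies, almost surely,*
$$\bar R\le\gamma_{L+1}\Big(\frac1{C_md}\Big)\le1+\min\Big\{\gamma_L\Big(\frac1{C_md}\Big),\ \sqrt L\,z\Big(\frac1{C_md}\Big)\Big\}.$$
*For each $p\in(0,1)$, with probability at least $1-p$, the regret $R$ exceeds this bound by at most $\sqrt{2L\ln\frac1p}$.*

## 8 Efficient Implementation

The weights lose smoothness when the horizon or the budget is almost used up. We avoid this by leaving an integer slack $1\le\tau\le T$. In Theorem 1 we use the horizon $V=T+\tau$, with zero matrices in the extra rounds. In Theorem 2, where we may assume $L\le T$, we use the budget $L+\tau$ and put $V=L+\tau+1$.

We work in real arithmetic and count operations on $d$-dimensional vectors. Evaluations of the scalar function $h_b$, which is a one-dimensional integral, are not counted.

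**Theorem 3.** *At the price of adding 1 to the regret bounds, each round of these two strategies can be implemented with an expected*
$$\widetilde O\big(m\sqrt{V/\tau}\cdot V^{1/4}\big)$$
*vector operations and products of $\Sigma_{k-1}$ with a vector. The same holds for the strategy of Theorem 4 with the count $\widetilde O(mT^{1/4})$. If $m\ge\ln T$, the counts hold in the worst case.*

**Corollary 8.1.** *Let $T\ge\ln^3d$, $m=O(\log(dT))$ and $\tau=\lceil T/\ln^2(3d)\rceil$. Then a round takes $\widetilde O(T^{1/4})$ products, and the expected regret is within $O(\sqrt{T/\log d})$ of the minimax regret.*

Indeed, the slack raises the bound of Theorem 1 by at most $\tau z(1/(C_md))/(4\sqrt T)$. In the refined language, $\tau=\lceil L/\ln^2(3d)\rceil$ gives $\widetilde O(L^{1/4})$ products per round.

## 9 Mixed Comparators

Let $\eta_-=1/\sqrt T$ and $\eta_+=(\sqrt{8\ln d}+3)/\sqrt T$. We mix over learning rates, as in [13, 10]:
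$$F^k_b(y)=f_k(y+b),\qquad f_k(y)=\frac Td\int_{\eta_-}^{\eta_+}e^{\eta y-\eta^2k/8-\eta\sqrt T}\,d\eta .\tag{9.1}$$

**Theorem 4.** *For all $T,m\ge1$ and every adaptive adversary, $\mathtt{FTCL}^\star$ with the chains (9.1) satisfies, almost surely and for all density matrices $X$,*
$$X\bullet\Sigma_T-\sum_{k=1}^Tg_k\le\sqrt{T\,S(X)/2}+2\sqrt T .$$

Restarting at powers of two removes the need to know $T$, at the cost of a constant factor.

## 10 Conclusions

A strategy compressed to dimension 1 attains the minimax regret of the online eigenvector problem through its second-order term, which MMWU misses. What remains is the constant multiplying $d$ inside the quantile. Our bounds place it between 1 and 5.7, and we do not determine it.

# Appendix

## A Proof of Lemma 5.1

**Part I: One function.** We show that every $f\in\mathcal K(J)$ satisfies
$$\mathrm{Tr}f(Y+A)-\mathrm{Tr}f(Y)\le A\bullet\Delta f(Y).\tag{A.1}$$
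The left side is convex in $A$ and the right side is linear. The extreme points of $\{0\preceq A\preceq I\}$ are the orthogonal projections, so we may assume that $A=P$ is a projection.

For $s,t\in[0,1]$, the matrix $M=Y+tP+s(I-P)$ has its spectrum in $J$. Put $H(s,t)=P\bullet f'(M)$. Work in an eigenbasis of $M$, with eigenvalues $\nu_i$. Let $e_{ij}$ be the average of $f''$ over the interval between $\nu_i$ and $\nu_j$, read as $f''(\nu_i)$ if the two coincide. The Daleckii–Krein formula [3, Theorem V.3.3] and the identity $P_{ii}=\sum_jP_{ij}^2$ give
$$\partial_sH=\sum_{i,j}e_{ij}P_{ij}(\delta_{ij}-P_{ij})=\sum_{i,j}\Big(\frac{f''(\nu_i)+f''(\nu_j)}2-e_{ij}\Big)P_{ij}^2 .$$
Each term is nonnegative because $f''$ is convex. Therefore
$$\mathrm{Tr}f(Y+P)-\mathrm{Tr}f(Y)=\int_0^1H(0,t)\,dt\le\int_0^1H(t,t)\,dt=\int_0^1P\bullet f'(Y+tI)\,dt=P\bullet\Delta f(Y).$$

**Part II: Ordered functions.** Put $f_0=0$ and $\varphi_j=f_j-f_{j-1}$. Let $Y^{(j)}$ and $A^{(j)}$ be the principal submatrices on the indices $j,\dots,d$. By Cauchy interlacing, the $l$-th largest eigenvalue of $Y^{(j)}+A^{(j)}$ is at least $\mu_{l+j-1}$. Since $\varphi_j$ is nondecreasing and $0\preceq A^{(j)}\preceq I$, inequality (A.1) gives
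$$\sum_{i\ge j}\varphi_j(\mu_i)\le\mathrm{Tr}\,\varphi_j\big(Y^{(j)}+A^{(j)}\big)\le\sum_{i\ge j}\big(\varphi_j(\lambda_i)+A_{ii}\Delta\varphi_j(\lambda_i)\big).$$
Sum over $j$ and use $\sum_{j\le i}\varphi_j=f_i$. ∎

## B Proof of Lemma 6.2

Work in an eigenbasis of $Y$, with $\lambda_i$ and $\mu_i$ as in Lemma 5.1. The entries $x_i=U_{ii}$ are i.i.d. $\chi^2_m/m$. The normalization $b(U)=b(x)$ depends only on them.

**The gain.** We have $\mathbb E[ww^\top\mid U]=h_b(Y)^{1/2}Uh_b(Y)^{1/2}$. Negating coordinate $i$ of every $u_j$ preserves $x$ and the distribution of $U$, and it negates the off-diagonal entries in row $i$. These entries therefore have mean zero, and
$$\mathbb E[w^\top Aw]=\sum_iA_{ii}\,\mathbb E\big[x_ih_{b(x)}(\lambda_i)\big].\tag{B.1}$$

**The potential increase.** By rotational invariance,
$$\Psi_F(Y+A)=\mathbb E\inf_b\Big\{\sum_ix_iF_b(\mu_i)-b\Big\}.$$
Substituting $b=b(x)$ and using (6.1) gives
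$$\Psi_F(Y+A)-\Psi_G(Y)\le\sum_i\mathbb E\big[x_i\big(F_{b(x)}(\mu_i)-F_{b(x)}(\lambda_i)\big)\big].\tag{B.2}$$
Since $\lambda_i\le\mu_i\le\lambda_i+1$, the $i$-th integrand lies between $0$ and $x_ih_{b(x)}(\lambda_i)\le1$.

**Removing the weights.** Each $x_i$ is gamma with shape $m/2$, scale $2/m$ and mean 1. Multiplying its density by its argument raises the shape by one. Let $\epsilon$ be an independent exponential variable of mean $2/m$. Then every measurable $\omega\ge0$ satisfies
$$\mathbb E[x_i\,\omega(x)]=\mathbb E[\omega(x+\epsilon e_i)].\tag{B.3}$$

Use the same $\epsilon$ for all $i$, and put $b_i=b(x+\epsilon e_i)$. This is the unique solution $b$ of
$$\sum_jx_jh_b(\lambda_j)+\epsilon\,h_b(\lambda_i)=1 .$$
The left side is nondecreasing in $b$. It is nonincreasing in $i$, because $F_b$ is convex and so $h_b$ is nondecreasing. Hence $b_1\le\dots\le b_d$.

For every value of $(x,\epsilon)$, the functions $f_i=F_{b_i}$ thus satisfy the hypothesis of Lemma 5.1. By (B.3), the right side of (B.2) equals
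$$\mathbb E\sum_i\big(F_{b_i}(\mu_i)-F_{b_i}(\lambda_i)\big)\le\mathbb E\sum_iA_{ii}h_{b_i}(\lambda_i).$$
By (B.3) again, the last expression equals (B.1). ∎

## C Proofs of Lemma 7.1 and Theorem 1

*Proof of Lemma 7.1.* Keep only the term of the top eigenvalue $\lambda_1$ of $Y$:
$$\psi_F(Y,U)\ge\inf_b\{ax_1(\lambda_1+b)_+^5-b\}=\lambda_1-\tfrac45(5ax_1)^{-1/4}.$$
The right side has mean $\lambda_1-\frac45(\kappa_m/(5a))^{1/4}=\lambda_1-\frac45r$. Taking $b=0$ gives an integrable upper bound on $\psi_F$.

For the second claim, (2.1) and $\rho r=5$ give
$$\mathbb E(\xi-q+r)_+^5\le\int_0^\infty5s^4\,\alpha e^{\rho(r-s)}\,ds=5!\,(e/5)^5\alpha r^5=\frac{r^5}{\kappa_md}.$$
Take $b=r-q$ and use $\mathbb E\,\mathrm{Tr}\,U=d$. This yields
$$\Psi_F(0)\le\frac{ar^5}{\kappa_m}+q-r=q-\tfrac45r.\qquad∎$$

**Lemma C.1.** *Suppose $F_b(y)=f(y+b)$ and $G_b(y)=\mathbb Ef(y+b+Z/2)$ are chains. Suppose also that $\mathbb Ef(y+B_\theta-\theta)\le\mathbb Ef(y+Z/2)$ for all $y\in\mathbb R$ and $\theta\in[0,1]$. Then (6.1) holds.*

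*Proof.* Fix $U$, and put $b^*=b(U)$ and $\ell(b)=U\bullet f(Y+bI)-b$. The function $\ell$ is convex, and the normalization says that $\ell(b^*+1)=\ell(b^*)$. We must show $\ell(b^*)\le\mathbb E\ell(b+Z/2)$ for every $b$.

If $b\notin[b^*,b^*+1]$, convexity gives $\ell(b^*)\le\ell(b)\le\mathbb E\ell(b+Z/2)$.

Otherwise write $b=b^*+\theta$. The variable $b+B_\theta-\theta$ takes only the values $b^*$ and $b^*+1$. Applying the hypothesis to each eigenvalue of $Y$, we get
$$\ell(b^*)=\mathbb E\ell(b+B_\theta-\theta)\le\mathbb E\ell(b+Z/2).\qquad∎$$

*Proof of Theorem 1.* The derivatives of $f_k$ of orders $0,\dots,4$ are continuous, nonnegative and nondecreasing. This gives property 1 of a chain. Property 2 follows from $h_b(y)=\int_0^1f_k'(y+b+t)\,dt$.

We have $f_{k-1}(y)=\mathbb Ef_k(y+Z/2)$, and $f_k$ is a mixture of translates of $\phi$. So Fact 2.1 and Lemma C.1 give (6.1) in every round. Jensen's inequality gives $f_k\ge\phi$, and $F^0_b(0)=\mathbb E\phi(b+\xi)$. By (6.2) and Lemma 7.1,
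$$\sum_kg_k\ge\big(\lambda_{\max}(\Sigma_T)-\tfrac45r\big)-\big(q-\tfrac45r\big)=\lambda_{\max}(\Sigma_T)-q ,$$
where $q=\frac{\sqrt T}2z(1/(C_md))$.

Finally, $R-\bar R$ is a sum of $T$ martingale differences, each confined to a predictable interval of length 1. The Azuma–Hoeffding inequality gives the last claim. ∎

## D Proof of Theorem 2

Write $n=L+1-y$ and $t=b+L+1$, so that $F_b(y)=\mathbb E\phi(t-\Gamma_n)$. All auxiliary variables below are independent.

**The family is a chain.** Let $\vartheta$ be the product of a uniform variable on $[0,1]$ and a standard exponential variable. Then $\mathbb Ee^{-s\vartheta}=\ln(1+s)/s$. Let $\omega\in C^1(\mathbb R)$ vanish on $(-\infty,0]$ and have a derivative of polynomial growth. We claim that
$$\mathbb E\omega(t-\Gamma_n)=\omega(t)-\int_0^n\mathbb E\omega'(t-\Gamma_\nu-\vartheta)\,d\nu .$$
Both sides are continuous in $t$ and vanish for $t\le0$. Both have Laplace transform $\hat\omega(s)(1+s)^{-n}$, which proves the claim. Applying it repeatedly gives
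$$\partial_y^jF_b(y)=\mathbb E\,\phi^{(j)}(t-\Gamma_n-\vartheta_1-\dots-\vartheta_j),\qquad j=0,\dots,4 .$$
These derivatives are continuous, nonnegative and nondecreasing in $b$, so property 1 holds.

For a standard exponential variable $E$, integration by parts gives $\phi(s)-\mathbb E\phi(s-E)=\mathbb E\phi'(s-E)$. For $y\le L$ we may write $\Gamma_n=\Gamma_{n-1}+E$. Therefore
$$h_b(y)=\partial_bF_b(y)=5a\,\mathbb E(t-\Gamma_n)_+^4,\tag{D.1}$$
which gives property 2.

**The regret.** The function $b\mapsto U\bullet F_b(Y)-b$ is convex. By (D.1), its derivative vanishes at $b(U)$. So (6.1) holds with $G=F$.

Jensen's inequality gives $F_b(y)\ge\phi(t-n)=\phi(y+b)$, and $F_b(0)=\mathbb E\phi(b+\xi)$. Now (6.2) and Lemma 7.1 give $\bar R\le q=\gamma_{L+1}(\alpha)$, where $\alpha=1/(C_md)$.

**The two quantile bounds.** Since $\Gamma_{L+1}$ stochastically dominates $\Gamma_L$, we have $\gamma_{L+1}(\alpha)\le\gamma_L(\alpha)+1$.

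The density of $\Gamma_{L+1}$ has its mode at $L$, where it is at most $(2\pi L)^{-1/2}$ by Stirling's bound. Its logarithm has second derivative $-L/s^2\le-1/L$ for $0<s\le L$. To the left of $L$, it therefore lies below the density of $\mathcal N(L,L)$. Hence $\Pr[\Gamma_{L+1}\le L-\sqrt Lz(\alpha)]\le\alpha$, that is, $\gamma_{L+1}(\alpha)\le1+\sqrt Lz(\alpha)$.

**High confidence.** The gains lie in $[0,1]$, so for $\mu>0$ the conditional mean of $e^{-\mu w_k^\top A_kw_k}$ is at most $e^{-(\mu-\mu^2/2)g_k}$. Apply Markov's inequality to the resulting supermartingale. With probability at least $1-p$,
$$\sum_kw_k^\top A_kw_k\ge(1-\mu/2)\sum_kg_k-\frac{\ln(1/p)}\mu .$$
For $\mu\le2$ this implies $R\le q+\mu L/2+\ln(1/p)/\mu$. Take $\mu=\sqrt{2\ln(1/p)/L}$. If this value exceeds 2, the claim follows from $R\le L$. ∎

## E Proof of Theorem 3

**Lemma E.1.** *Let $0<\sigma\le D$. Let $\omega$ be analytic on $\{\mathrm{Re}\,\zeta<\sigma,\ |\mathrm{Im}\,\zeta|<\sigma\}$ and real on the real axis, with $|\omega(\zeta)|\le Me^{\mathrm{Re}\,\zeta/(2D)}$. For $0<\varepsilon<M/2$, there is a polynomial $\mathcal P$ of degree $O(\frac D\sigma\log^3\frac M\varepsilon)$ such that $|\omega(\zeta)-\mathcal P(\frac D{D-\zeta})|\le\varepsilon$ for all $\zeta\le0$.*

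*Proof.* Put $W(s)=\omega(D-D/s)$ for $s\in(0,1]$. On the complex disc of radius $s^2\sigma/(4D)$ around $s$, the argument of $\omega$ moves by at most $\sigma/3$. Hence $|W|\le2Me^{-1/(2s)}$ on that disc. Cauchy's estimate gives
$$|W^{(j)}(s)|\le2M\,j!\,\Big(\frac{4D}{\sigma s^2}\Big)^je^{-1/(2s)}\le2M\Big(\frac{9j^3D}\sigma\Big)^j .$$
The first bound also shows that $W$ extends smoothly to $[0,1]$. By Jackson's theorem [8, Chapter 4], the best approximation of degree $N\ge2j$ on $[0,1]$ has error at most $(2/N)^j\|W^{(j)}\|_\infty$. Take $j=\lceil\log_2(2M/\varepsilon)\rceil$ and $N=\lceil36j^3D/\sigma\rceil$. ∎

### E.1 Three Properties of the Weights

For (7.2) and (7.3), with slack $\tau$, put $\sigma=\sqrt\tau/2$. For (9.1), put $V=T$ and $\sigma=1/\eta_+$. Let $\Lambda$ be the known bound on $\lambda_{\max}$, which is $L$ for (7.3) and $T$ otherwise. Throughout this subsection, $y<\Lambda+\sigma$.

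**(a) Analyticity.** *Either $h_b\equiv0$, or $h_b$ extends analytically with $0<|h_b(y+is)|\le2h_b(y)$ for $|s|<\sigma$.*

We use the bound $|\mathbb Ee^{is\Theta}|\ge1-s^2\mathrm{Var}(\Theta)/2$. We also use the Brascamp–Lieb inequality [4]: if $\Theta$ has density proportional to $e^{-W}$ with $W''>0$, then $\mathrm{Var}(\Theta)\le\mathbb E[1/W''(\Theta)]$.

For (7.2), $h_b$ is a translate of the log-concave function $\Delta\phi=\phi'*\mathbf 1_{[-1,0]}$, convolved with a Gaussian of variance $v\ge\sigma^2$. Expanding the Gaussian kernel gives
$$|h_b(y+is)|=h_b(y)\,e^{s^2/(2v)}\,|\mathbb Ee^{is\Theta/v}|.$$
Here the density of $\Theta$ is proportional to $\Delta\phi$ times a Gaussian density of variance $v$. Thus $\mathrm{Var}(\Theta)\le v$, and (a) follows.

For (7.3), let $n=V-y$ and $t=b+V$. Then $n-1>\tau-\sigma\ge\sigma^2$. If $t\le0$, then $h_b\equiv0$. Otherwise, (D.1) gives
$$h_b(y)=\frac{5a}{\Gamma(n)}\int_{-\infty}^{\ln t}e^{-W(\theta)}d\theta,\qquad W(\theta)=e^\theta-n\theta-4\ln(t-e^\theta).$$
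With $\Theta$ of density proportional to $e^{-W}$, it follows that
$$|h_b(y+is)|=h_b(y)\,\frac{\Gamma(n)}{|\Gamma(n+is)|}\,|\mathbb Ee^{is\Theta}|.$$
The square of the gamma ratio is $\prod_{j\ge0}(1+s^2/(n+j)^2)$, which lies in $[1,e]$.

The positive function $H=W'+n$ satisfies $H\le H'\le H+H^2/4$. Integration by parts, whose boundary terms vanish because $n>1$, gives
$$1-n\,\mathbb E[1/H]=\mathbb E[W'/H]=-\mathbb E[H'/H^2]\ge-\mathbb E[1/H]-\tfrac14 .$$
So $\mathrm{Var}(\Theta)\le\mathbb E[1/H]\le\frac5{4(n-1)}$ and $|\mathbb Ee^{is\Theta}|\ge\frac38$. This proves (a).

For (9.1), $h_b$ is a positive mixture of the functions $e^{\eta y}$ with $\eta\sigma\le1$. Its real part is therefore positive in the strip, and $|h_b(y+is)|\le h_b(y)$.

**(b) Upper growth.** *If $D\ge2\sqrt V$, $b\le D$ and $y+b\le2D$, then*
$$h_b(y)+\partial_bh_b(y)\le M_De^{(y+b)/D}.$$
*Here $\ln M_D=O(\log(dD))$ for (7.2) and (7.3), and $\ln M_D=O(\log(dT)+\eta_+D)$ for (9.1).*

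For (9.1), this follows from $1/D\le\eta\le\eta_+$. In the other two cases,
$$h_b(y)=5a\,\mathbb E(y+b+\xi')_+^4,\tag{E.1}$$
where $\xi'$ is either a centered Gaussian plus a uniform variable on $[0,1]$, or $n-\Gamma_n$. Use $s_+^3+s_+^4=O(D^4e^{2s/D})$.

In the Gaussian case, $\mathbb Ee^{2\xi'/D}=O(1)$. In the gamma case, $n\le V+D-(y+b)$, so $\mathbb Ee^{2\xi'/D}\le e^{2n/D^2}=O(e^{-2(y+b)/D^2})$. In both cases the resulting coefficient of $y+b$ in the exponent lies in $[1/D,2/D]$. This gives (b) with a prefactor $O(aD^4)$. The density of $\xi$ is at most 1, so $\rho\le C_md$ and $a=O(d^4)$.

**(c) Lower growth.** *For $y+b\ge0$, the weight $h_b(y)$ is $\Omega((y+b)^4/V^2)$ for (7.2) and (7.3), and $\Omega(e^{(y+b)/\sqrt T}/d)$ for (9.1).*

The first bound follows from Jensen's inequality in (E.1), since (2.2) gives $a=\Omega(V^{-2})$. For the second, restrict the integral to $\eta\le2/\sqrt T$.

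### E.2 The Implementation

Let $\delta=c/T$ for a small constant $c>0$, and write $Y=\Sigma_{k-1}$. If a step below fails or aborts, play an arbitrary unit vector.

**Locating the spectrum.** Randomized Lanczos finds a lower estimate of $\lambda_{\max}(Y)$ with relative error $V^{-1/2}$. It uses $O(V^{1/4}\log(d/\delta))$ products and fails with probability at most $\delta$ [14]. Add $\sqrt V$ to the estimate and truncate at $\Lambda$. The result $\hat\lambda\le\Lambda$ satisfies
$$\lambda_{\max}(Y)\le\hat\lambda\le\lambda_{\max}(Y)+\sqrt V.$$
We abort if $\mathrm{Tr}\,U>d/\delta$, which has probability at most $\delta$.

**Applying $h_b(Y)^{1/2}$.** Let $D\ge2\sqrt V$ and $b\le D-\hat\lambda$. By (a) and (b), Lemma E.1 applies to $\omega(\zeta)=h_b(\hat\lambda+\zeta)^{1/2}$ with $M=O(\sqrt{M_D})$. It therefore suffices to apply a polynomial in
$$D\big((D+\hat\lambda)I-Y\big)^{-1}.$$
Chebyshev interpolation finds such a polynomial, losing only a logarithmic factor in the error.

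The inverted matrix has condition number at most $1+\sqrt V$. Each solve thus takes $\widetilde O(V^{1/4})$ steps of conjugate gradient, and we never run more steps than this. The Chebyshev recurrence amplifies errors in the solves by at most $M$ times a polynomial in the degree. As long as $\ln M_D=\widetilde O(1)$, we can therefore compute all the vectors $h_b(Y)^{1/2}u_j$, and with them $N(b)=U\bullet h_b(Y)$, to inverse-polynomial accuracy at cost
$$\widetilde O\big(mV^{1/4}D/\sigma\big).\tag{E.2}$$

**Finding $b$.** Try $D=2\sqrt V,4\sqrt V,\dots$ until the computed value of $N(D-\hat\lambda)$ is at least 2. For this $b$ we have $\lambda_{\max}(Y)+b\ge D/2$. By (c), the search stops with $D=O(\sqrt V(1+x_1^{-1/4}))$ for (7.2) and (7.3), and with $D=O(\sqrt T\log(2+d/x_1))$ for (9.1).

We abort if $D$ exceeds the value of this bound at $x_1=\delta^{2/m}/e$. This has probability at most $\delta$, by the Chernoff bound $\Pr[x_1\le s]\le(es)^{m/2}$. Below this cap, $\ln M_D=\widetilde O(1)$.

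By (b), the root $b(U)$ lies in a known interval of length $\widetilde O(D)$ ending at $D-\hat\lambda$. On that interval, $N$ is nondecreasing and $(dM_D/\delta)$-Lipschitz. Bisection therefore finds $\tilde b$ with $|N(\tilde b)-1|\le\delta^2$ in $\widetilde O(1)$ evaluations.

**Error.** Write $b=b(U)$. The differences $h_{\tilde b}(\lambda_i)-h_b(\lambda_i)$ all have the same sign, so
$$\frac1m\sum_j\big\|h_{\tilde b}(Y)^{1/2}u_j-v_j\big\|^2\le\sum_ix_i\,|h_{\tilde b}(\lambda_i)-h_b(\lambda_i)|=|N(\tilde b)-1|\le\delta^2 .$$
After renormalizing, we obtain the unit vector $(v_1,\dots,v_m)/\sqrt m$ with error $O(\delta)$. The expected gain given $U$ is a quadratic form of norm at most 1 in this vector. Including the failure events, $g_k$ changes by $O(\delta)\le1/T$. Lemma 6.2 holds for every $Y$ and $A$, so (6.2) loses at most 1.

**Cost.** If Lanczos succeeds, the final $D$ has mean $\widetilde O(\sqrt V)$, because $\mathbb Ex_1^{-1/4}=O(1)$. In all cases the cap gives $D=\widetilde O(\sqrt V\delta^{-1/(2m)})$. The failure event thus contributes $\widetilde O(\sqrt V)$ to the mean. For $m\ge\ln T$, the cap itself is $\widetilde O(\sqrt V)$. Substituting into (E.2) completes the proof. ∎

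## F Proof of Theorem 4

Each $f_k$ is a positive mixture of increasing exponentials, so (9.1) defines chains. We have $f_{k-1}(y)=\mathbb Ef_k(y+Z/2)$. Hoeffding's lemma, $\mathbb Ee^{\eta(B_\theta-\theta)}\le e^{\eta^2/8}$, supplies the other hypothesis of Lemma C.1. Taking $b=0$ gives
$$\Psi_{F^0}(0)\le d\,f_0(0)\le\sqrt T/e.$$

Fix $X$, with eigenvalues $\pi_1\ge\dots\ge\pi_d$. Put $S=S(X)\in[0,\ln d]$ and $\eta=(\sqrt{8S}+2)/\sqrt T$. Restrict the integral in (9.1) to within $1/\sqrt T$ of $\eta$, and apply Jensen's inequality:
$$f_k(y)\ge f_T(y)\ge\beta e^{\eta y},\qquad\beta=\frac{2\sqrt T}d\,e^{-\eta^2T/8-\eta\sqrt T-1/24}.$$
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma_T$. Minimizing over $b$ and then using the concavity of the logarithm, we get
$$\eta\,\psi_{F^T}(\Sigma_T,U)\ge\ln(e\eta\beta)+\ln\sum_ix_ie^{\eta\lambda_i}\ge\ln(e\eta\beta)+\sum_i\pi_i(\eta\lambda_i+\ln x_i-\ln\pi_i).$$
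The same bound shows that every $\psi_{F^k}$ is integrable.

Now $\sum_i\pi_i\lambda_i\ge X\bullet\Sigma_T$ and $-\sum_i\pi_i\ln\pi_i=\ln d-S$. Also $\mathbb E\ln x_i\ge-\ln\kappa_m>-2.2$, while $\ln(2e\eta\sqrt T)-\frac1{24}>2.3$. Therefore
$$\Psi_{F^T}(\Sigma_T)\ge X\bullet\Sigma_T-\frac S\eta-\frac{\eta T}8-\sqrt T\ge X\bullet\Sigma_T-\sqrt{TS/2}-\tfrac54\sqrt T .$$
Apply (6.2) and $\frac54+\frac1e<2$. ∎

## G Lower Bounds

*Proof of Proposition 3.1.* Both adversaries are standard for experts; see [7, 17, 1].

Let $\xi_1,\dots,\xi_d$ be i.i.d. with a log-concave density and distribution function $H$, and let $M=\max_i\xi_i$. The function $1/H$ is convex, and $H(M)$ is the maximum of $d$ uniform variables. Hence $1/H(\mathbb EM)\le\mathbb E[1/H(M)]=d/(d-1)$. In other words,
$$\mathbb E\max_i\xi_i\ge q(1/d).\tag{G.1}$$

(a) Let the diagonal entries of all $A_k$ be independent fair bits. Every player has expected gain $T/2$. So $\mathbb E[R]=\mathbb E\max_i(N_i-T/2)$, where the $N_i$ are independent $\mathrm{Bin}(T,\frac12)$ variables.

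Tusnády's inequality [16] couples each $N_i$ with a standard Gaussian $Z_i$ so that
$$\Big|N_i-\frac T2-\frac{\sqrt T}2Z_i\Big|\le1+\frac{Z_i^2}8.$$
Since $\mathbb Ee^{Z^2/4}=\sqrt2$, we have $\mathbb E\max_iZ_i^2\le4\ln(\sqrt2d)$. Applying (G.1) to the $Z_i$ proves (a).

(b) Play $e_ie_i^\top$ for independent uniform indices $i$ until some index has appeared $L$ times. Play zero afterwards. This takes $N\le dL$ draws, and every player has expected gain $\mathbb E[N]/d$.

Generate the draws from $d$ independent Poisson processes of rate 1. By Wald's identity, $\mathbb E[N]/d=\mathbb E\min_i\Gamma_L^{(i)}$, where the $\Gamma_L^{(i)}$ are independent copies of $\Gamma_L$. So $\mathbb E[R]=\mathbb E\max_i(L-\Gamma_L^{(i)})\ge\gamma_L(1/d)$ by (G.1). ∎

*Proof of Proposition 3.2.* The two phases follow the adversaries of Gravin, Peres and Sivan [11] for Hedge [12]. Let $s=\lceil(\ln d)/\eta\rceil$. First play $e_1e_1^\top+e_2e_2^\top$ for $\min\{s,T\}$ rounds. Round $j+1$ contributes expected regret
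$$\frac{d-2}{d-2+2e^{\eta j}}.$$

If $s>T$, then $e^{\eta j}\le\sqrt d$ for $j\le T/2$. Each such round contributes at least $\frac12$. The regret is then at least $T/4\ge\sqrt{(T/2)\ln d}$.

If $s\le T$, comparison with an integral shows that the first phase contributes at least
$$\frac1\eta\ln\frac d{2+(d-2)e^{-\eta s}}\ge\frac{\ln(d/3)}\eta .$$
Next alternate $e_1e_1^\top$ and $e_2e_2^\top$, playing zero in a final unpaired round. Each pair raises $\lambda_{\max}$ by 1, while the player's expected gain is at most $\frac12+\frac1{1+e^\eta}$. So each pair contributes at least $\theta/2$, where $\theta=\tanh(\eta/2)\le\min\{1,\eta/2\}$. Therefore
$$\mathbb E[R]\ge\frac{\ln(d/3)}\eta+\frac{T\theta}4-\frac{\ln d}8-\frac12 .$$
The bound $\coth u\le1+1/u$ gives $\frac1\eta\ge\frac1{2\theta}-\frac12$. The AM–GM inequality now yields $\mathbb E[R]\ge\sqrt{\frac T2\ln(d/3)}-\ln d$. ∎
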